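# Littlestone dimension of concept classes induced by discrete Markov networks and Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete Markov network or Bayesian network induces the class of classifiers $\operatorname{sign}\log(P/Q)$, where $P$ and $Q$ are positive distributions in the model. Its Vapnik–Chervonenkis dimension governs learning from random samples. We study its Littlestone dimension, the optimal number of mistakes in online learning. Let $N$ be the number of joint configurations and $r$ the dimension of the toric ideal of the network. We show that the Littlestone dimension has order $r\log(eN/r)$, with absolute constants, for every graph and all numbers of levels. When $\log r=o(\log N)$, it equals $(1+o(1))\,r\log_2N$, so the halving algorithm is asymptotically optimal. Both results allow V-structures, in which case $r$ can be almost twice the number of free parameters. In particular, the optimal mistake bound for linear threshold functions of $n$ Boolean variables is asymptotic to $n^2$.

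**Keywords:** Bayesian networks; Markov networks; Littlestone dimension; Online classification; Toric ideal

## 1. Introduction

A graphical model gives a binary classifier once one of its distributions is attached to each class: an observation is assigned to the class under which it is more probable. The classifiers obtained from a fixed network $\mathcal N$ form a concept class $\mathcal C_{\mathcal N}$. Its complexity has mainly been measured by the Vapnik–Chervonenkis (VC) dimension and the Euclidean dimension.

In online classification, observations arrive in an arbitrary order, and each label must be predicted before it is revealed. The best guarantee on the number of mistakes is a third invariant, the Littlestone dimension [8]. Three questions arise. (1) How large is the Littlestone dimension of $\mathcal C_{\mathcal N}$? (2) Can a learner do appreciably better than the halving algorithm, which follows the majority of the concepts consistent with the past? (3) In the presence of V-structures, is the answer governed by the number of free parameters or by the dimension of the toric ideal?

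Nakamura et al. [11] and Yang and Wu [16] computed Euclidean and VC dimensions for several families of Bayesian networks. Li and Yang [7] proved that both equal the dimension $r$ of the toric ideal for every non-complete Markov network. For Bayesian networks they showed that $r$ is an upper bound, which can be strict. Varando et al. [14,15] bounded the number of decision functions from above.

For binary variables and a graph without edges, the concepts are linear threshold functions. Here the halving algorithm makes at most $n^2$ mistakes, and Maass and Turán [10] proved a lower bound of $\binom n2$. This is the closest earlier result on mistakes, and to our knowledge the factor of two has not been closed. More is known about counting. The logarithm of the number of threshold functions was determined asymptotically by Zuev [18] in degree one, by Baldi and Vershynin [2] in small degree, and by Anthony [1] in all degrees. Counting does not settle our questions: the subsets of size at most $r$ of a domain form a largest possible class of VC dimension $r$, yet their Littlestone dimension is only $r$.

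We determine the Littlestone dimension of every network up to an absolute constant factor. We also find the leading constant whenever the number of configurations is superpolynomial in $r$. In that range the halving algorithm is asymptotically optimal, and the relevant dimension is that of the toric ideal, with or without V-structures.

Section 2 contains definitions and tools. The main result is stated in Section 3 and proved in Section 4. Section 5 applies it to online classifiers, and Section 6 discusses what remains open.

## 2. Preliminaries

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants whose values may change.

### 2.1. Discrete Markov networks and Bayesian networks

Let $V=\{1,\dots,n\}$, and let variable $i$ take values in $\mathbb Z_{d_i}$, where $d_i\ge2$. Put $\mathcal X=\prod_i\mathbb Z_{d_i}$ and $N=|\mathcal X|$.

The *scopes* of a Markov network are the maximal cliques of its undirected graph. Its model $\mathcal P^+$ consists of the positive distributions that are products of functions of single scopes.

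The scopes of a Bayesian network are the families $F_i=\{i\}\cup\mathrm{pa}(i)$ of its directed acyclic graph. Its model $\mathcal P^+$ consists of the positive distributions $\prod_iP_i(x_i\mid x_{\mathrm{pa}(i)})$.

In both cases, let $L\subseteq\mathbb R^{\mathcal X}$ be spanned by the functions that depend on a single scope. This is the row space of the matrix $A(G)$ defining the toric ideal $I_{A(G)}$ in [7]. We write
$$r=\dim L=\operatorname{rank}A(G)=\dim I_{A(G)}.$$

### 2.2. Concept classes and Littlestone dimension

With $\operatorname{sign}(0)=1$, the class induced by the network is
$$\mathcal C_{\mathcal N}=\{\operatorname{sign}\log(P/Q):P,Q\in\mathcal P^+\}.$$

Consider a complete binary tree with a point of $\mathcal X$ at each internal node and the labels $\pm1$ on the two edges below it. A class $\mathcal C$ *shatters* the tree if the labels on each root-to-leaf path agree with some concept. The Littlestone dimension $\operatorname{Ldim}(\mathcal C)$ is the largest depth of a shattered tree.

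Littlestone [8] proved that $\operatorname{Ldim}(\mathcal C)$ is the smallest worst-case number of mistakes of a deterministic learner on sequences labelled by a member of $\mathcal C$, and that
$$\operatorname{VCdim}(\mathcal C)\le\operatorname{Ldim}(\mathcal C)\le\log_2|\mathcal C|.\tag{1}$$
The halving algorithm makes at most $\log_2|\mathcal C|$ mistakes.

### 2.3. Characters and Gaussian fields

For $a\in\mathcal X$, let $\chi_a(x)=\exp(2\pi\mathrm i\sum_ja_jx_j/d_j)$ and $\operatorname{supp}a=\{j:a_j\ne0\}$. The space $L$ consists of the real functions with Fourier spectrum in
$$D=\{a:\operatorname{supp}a\text{ is contained in a scope}\}.$$
Hence $r=|D|\ge1+\sum_i(d_i-1)$. In particular $n\le r$ and $N\le2^{r-1}$. Also $\prod_{i\in F}d_i\le r$ for every scope $F$.

For a symmetric probability measure $\nu$ on $\mathcal X$, put $\hat\nu=\sum_a\nu(a)\chi_a$. The *Gaussian field of $\nu$* is the centered real Gaussian function with covariance $\hat\nu(x-y)$. Its spectrum lies in the support of $\nu$.

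Let $B=-B$ be a nonempty subset of $\mathcal X$, with uniform measure $u$. Take an orthonormal basis, for the uniform probability on $\mathcal X$, of the real functions with spectrum in $B$. Evaluating it at $x$ and dividing by $\sqrt{|B|}$ gives a unit vector $\varphi(x)\in\mathbb R^{|B|}$, and $\langle\varphi(x),\varphi(y)\rangle=\hat u(x-y)$. Define
$$T(w)=\frac{|B|}N\sum_xw(x)\varphi(x)\varphi(x)^{\mathsf T},\qquad \mu(z)=\frac{|B|}N\hat u(z)^2.$$
Then $T(1)=I$, and $\mu$ is a probability measure with $\mu(z)\le|B|/N$. If the law of a random function $w$ is translation invariant, expansion gives
$$\mathbb E\operatorname{tr}T(w)=|B|\,\mathbb Ew(0),\qquad
\mathbb E\|T(w)\|_F^2=|B|\sum_z\mu(z)\,\mathbb E[w(0)w(z)],\tag{2}$$
where $\|\cdot\|_F$ is the Frobenius norm.

### 2.4. Gaussian measures restricted to convex sets

Let $\gamma$ be a Gaussian measure with covariance $t^2I$, conditioned on a convex set of positive volume. Let $\bar\theta$ be the mean of $\gamma$. For a unit vector $e$, let $X=\langle\theta-\bar\theta,e\rangle$ have standard deviation $\sigma$ under $\gamma$. Then, for $y\ge0$,
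$$\sigma\le t,\qquad \gamma(X>yt)\le e^{-y^2/2},\qquad \gamma(X>y\sigma)\le e^{1-y},\qquad X\text{ has density at most }1/\sigma.\tag{3}$$
The first bound is the Brascamp–Lieb variance inequality [3]. Applying it to all exponential tilts of $\gamma$ gives $\mathbb Ee^{sX}\le e^{s^2t^2/2}$, and hence the second. The last two hold for every log-concave law on the line [9, Section 5].

## 3. Main result

**Theorem 3.1.**

(i) *There is an absolute constant $c>0$ such that every discrete Markov network or Bayesian network satisfies*
$$c\,r\log_2\frac{eN}r\le\operatorname{Ldim}(\mathcal C_{\mathcal N})\le\log_2|\mathcal C_{\mathcal N}|\le r\log_2\frac{eN}r.$$

(ii) *Along every sequence of such networks with $\log r/\log N\to0$,*
$$\operatorname{Ldim}(\mathcal C_{\mathcal N})=(1+o(1))\,r\log_2N.$$

The hypothesis of (ii) holds, for example, when $n\to\infty$ while the scope sizes and the numbers of levels stay bounded.

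For Markov networks, the proof uses only that the scopes cover $V$. It therefore applies to every hierarchical log-linear model. Taking binary variables and all $k$-subsets as scopes gives the following.

**Corollary 3.1.** *Let $1\le k\le n$ and $r=\sum_{j\le k}\binom nj$. The polynomial threshold functions of degree at most $k$ on $\{0,1\}^n$ have Littlestone dimension $\Theta(r\log(e2^n/r))$, uniformly in $k$. If $k=o(n)$, it is $(1+o(1))nr$. For $k=1$ it is $(1+o(1))n^2$.*

**Example 3.1.** A binary Markov chain has $2n-1$ free parameters and $r=2n$, so its Littlestone dimension is asymptotic to $2n^2$. A binary Bayesian network made of $n/3$ disjoint V-structures has $2n$ free parameters, but $r=7n/3+1$. Its Littlestone dimension is asymptotic to $7n^2/3$.

More generally, a binary child with $k$ independent binary parents contributes $2^k+k$ free parameters and contributes $2^{k+1}-1$ to $r$. The ratio tends to $2$.

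## 4. Proof of Theorem 3.1 and related results

Section 4.1 gives the upper bounds and three elementary lemmas. Section 4.2 proves the lower bound in (i). Sections 4.3 and 4.4 prove (ii).

### 4.1. An upper bound and the realization of concepts

Every concept is the sign of a function in $L$, and these signs form a class of VC dimension at most $r$. Sauer's lemma [13] gives $|\mathcal C_{\mathcal N}|\le\sum_{j\le r}\binom Nj\le(eN/r)^r$. With (1), this proves all the upper bounds.

For the lower bounds, we must respect the normalization of $P$ and $Q$.

**Lemma 4.1.** *We have $\operatorname{sign}f\in\mathcal C_{\mathcal N}$ in each of the following cases.*

(a) *The network is a Markov network, and $f\in L$ takes a positive and a negative value.*

(b) *The network is a Bayesian network, and $f=\sum_ig_i(x_i,x_{\mathrm{pa}(i)})$, where each function $g_i(\cdot,x_{\mathrm{pa}(i)})$ takes a positive and a negative value.*

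**Proof.** (a) The positive product distributions form a connected set whose closure contains all point masses. On this set, $Q\mapsto\sum_xQ(x)e^{f(x)}$ takes values above and below $1$, so it equals $1$ somewhere. For that $Q$, both $Q$ and $P=Qe^f$ lie in $\mathcal P^+$.

(b) Apply the same argument to the single variable $x_i$, separately for each parent configuration. This gives conditional distributions with $\log(P_i/Q_i)=g_i$. □

For a Markov network put $D'=D\setminus\{0\}$. For a Bayesian network, let $D'$ be the union of the sets
$$D'_k=\{a:a_k\ne0,\ \operatorname{supp}a\subseteq F_k\},$$
which are disjoint by acyclicity. In both cases $m=|D'|$ is the number of free parameters, and $r/2\le m\le r$. For Bayesian networks this holds because $D'_k$ contains at least half of the vectors supported in $F_k$.

Let $L'$ be the space of real functions with spectrum in $D'$. Let $p_i$ be the proportion of $a\in D'$ with $a_i\ne0$.

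**Lemma 4.2.** *Almost every $f\in L'$ has $\operatorname{sign}f\in\mathcal C_{\mathcal N}$, and $\operatorname{Ldim}(\mathcal C_{\mathcal N})\ge m$. If $u$ is uniform on $D'$, then $\hat u(z)\le1-p_i$ whenever $z_i\ne0$.*

**Proof.** In the Markov case, $f$ has mean zero. In the Bayesian case, its component with spectrum in $D'_k$ has mean zero in $x_k$ for each parent configuration. These functions vanish nowhere for almost every $f$, so Lemma 4.1 applies. Choose $m$ points at which evaluation is an isomorphism $L'\to\mathbb R^m$. Every open orthant has positive measure, so these points are shattered, and (1) applies.

Now let $z_i\ne0$. In the Markov case, group the elements of $D$ by their coordinates other than $i$. A group containing an element with $a_i\ne0$ is a full line, on which $\chi_a(z)$ sums to zero. After removing $a=0$, we obtain $m\hat u(z)\le m-mp_i$.

In the Bayesian case,
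$$\sum_{a\in D'_k}\chi_a(z)=(d_k\mathbf 1_{z_k=0}-1)\prod_{j\in\mathrm{pa}(k)}d_j\mathbf 1_{z_j=0}.$$
This is nonpositive when $i\in F_k$. The sets $D'_k$ with $i\in F_k$ contain every $a\in D'$ with $a_i\ne0$, and the same bound follows. □

For $J\subseteq V$ put $W(J)=\sum_{i\in J}\log d_i$. If $J\ne\emptyset$, define a symmetric probability measure $\eta_J$ on $D'$ as follows. Choose $i\in J$ with probability $\log d_i/W(J)$, give $a_i$ a uniform nonzero value, and set all other coordinates to zero. Then
$$\hat\eta_J(z)\le1-W(J\cap\operatorname{supp}z)/W(J).\tag{4}$$

**Lemma 4.3.**

(a) *At most $e^{W(J)/4}$ points $z$ satisfy $\operatorname{supp}z\subseteq J$ and $W(\operatorname{supp}z)\le W(J)/40$.*

(b) *Let $\rho=\hat\nu$ for a symmetric probability measure $\nu$. If at most $k$ points satisfy $\rho>1-4\varepsilon$, then at most $2k$ satisfy $|\rho|>1-\varepsilon$.*

**Proof.** (a) Sum $\exp(W(J)/10-4W(\operatorname{supp}z))$ over all $z$ supported in $J$. The required number is at most
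$$e^{W(J)/10}\prod_{i\in J}\bigl(1+(d_i-1)d_i^{-4}\bigr)\le e^{W(J)/10+|J|/16}\le e^{W(J)/4}.$$

(b) Let $f$ be the Gaussian field of $\nu$. If $\rho(z),\rho(z')<-1+\varepsilon$, then $f(z)$ and $f(z')$ are both at $L^2$-distance less than $\sqrt{2\varepsilon}$ from $-f(0)$. Thus $\rho(z-z')>1-4\varepsilon$. Fixing $z'$ leaves at most $k$ choices of $z$. □

### 4.2. A lower bound for every network

We choose a Gaussian target and reveal it gradually, in the manner of stochastic localization [4]. Each level of precision will force $cm$ expected mistakes.

Use Section 2.3 with $B=D'$, and put $\alpha=m/N$. Let $J=\{i:p_i<1/80\}$. Set $\nu=(u+\eta_J)/2$ if $J\ne\emptyset$, and $\nu=u$ otherwise. Write $\rho=\hat\nu$.

**Lemma 4.4.** *At most $3\alpha^{-1/3}$ points satisfy $|\rho(z)|>1-1/640$.*

**Proof.** By Markov's inequality, at least half of the elements of $D'$ satisfy $W(J\cap\operatorname{supp}a)\le W(J)/40$. Lemma 4.3(a) gives $m/2\le Ne^{-3W(J)/4}$, that is, $e^{W(J)/4}\le(2/\alpha)^{1/3}$.

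Suppose $\rho(z)>1-1/160$. Then $\hat u(z)>1-1/80$, so $\operatorname{supp}z\subseteq J$ by Lemma 4.2. If $J\ne\emptyset$, then also $\hat\eta_J(z)>1-1/80$, so $W(\operatorname{supp}z)\le W(J)/80$ by (4). There are thus at most $(2/\alpha)^{1/3}$ such points. Apply Lemma 4.3(b). □

Let $f$ be the Gaussian field of $\nu$. It has a density on $L'$, so its sign is almost surely a concept. Since $\nu\ge u/2$, we can write
$$f(x)=h(x)+\langle\mathsf B_{1/2},\varphi(x)\rangle,$$
where $\mathsf B$ is a standard Brownian motion in $\mathbb R^m$ and $h$ is an independent centered Gaussian field.

For $0<t\le1/100$, let $\mathcal F_t$ be generated by $h$ and the path of $\mathsf B$ up to time $1/2-t^2$. Put $f_t=\mathbb E[f\mid\mathcal F_t]$. Then $f_t$ has covariance $\rho-t^2\hat u$. Moreover $f-f_t=t\langle Z,\varphi\rangle$, with $Z$ standard normal and independent of $\mathcal F_t$.

Select points $x_1,x_2,\dots$ from $\{x:|f_t(x)|\le t\}$ by a fixed greedy rule. Require each $\varphi(x_l)$ to have distance at least $1/2$ from the span of its predecessors, and continue as long as possible. Let $k_t\le m$ be the number selected.

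**Lemma 4.5.** *If $\alpha^{2/3}\le t\le1/100$, then $\mathbb Ek_t\ge cm$.*

**Proof.** Let $w=t^{-1}\mathbf 1_{\{|f_t|\le t\}}$. Then $\mathbb Ew(0)\ge1/2$, and $\mathbb E[w(0)w(z)]\le C/t$ for every $z$.

If $|\rho(z)|\le1-1/640$, the covariance matrix of $(f_t(0),f_t(z))$ has both eigenvalues at least $1/640-2t^2\ge1/1000$. For such $z$ we have $\mathbb E[w(0)w(z)]\le C$. By (2) and Lemma 4.4,
$$\mathbb E\|T(w)\|_F^2\le Cm(1+\alpha^{2/3}/t)\le Cm.$$

Let $\Pi$ be the orthogonal projection onto the span of the selected vectors. By maximality, $|\Pi\varphi(x)|^2\ge3/4$ whenever $w(x)>0$. Hence
$$\tfrac34\operatorname{tr}T(w)\le\operatorname{tr}(\Pi T(w))\le\sqrt{k_t}\,\|T(w)\|_F.$$
Taking expectations and using Cauchy–Schwarz gives $3m/8\le\sqrt{Cm\,\mathbb Ek_t}$. □

**Proof of Theorem 3.1(i).** Fix a large absolute constant $K\ge100$, and put $t_j=K^{-j}$ for those $j\ge1$ with $t_j\ge\alpha^{2/3}$. Run any deterministic learner against $\operatorname{sign}f$. In phase $j$, present the points selected at scale $t_j$, and let $Y_j$ be their label vector. All points presented through phase $j$ are determined by $\mathcal F_{t_j}$. We write $H$ for entropy in bits.

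Condition on $\mathcal F_{t_j}$ and on the values of $f$ at the first $l-1$ points of phase $j$. Then $f(x_l)$ is normal with standard deviation in $[t_j/2,t_j]$. Given $\mathcal F_{t_j}$, its conditional mean is $f_{t_j}(x_l)$ plus a centered normal variable of variance at most $t_j^2$. With probability at least $1/2$, this mean lies in $[-2t_j,2t_j]$, and the label then has entropy at least an absolute constant. The chain rule and Lemma 4.5 give
$$H(Y_j\mid\mathcal F_{t_j})\ge c_0m,$$
where $c_0>0$ does not depend on $K$.

Next let $x$ be a point of an earlier phase $i<j$. Given $\mathcal F_{t_i}$, the variable $f_{t_j}(x)$ has density at most $1/(2t_i)$. Its sign therefore differs from that of $f(x)$ with probability at most $t_j/t_i$. The indicator of an event of probability $p$ has entropy at most $2\sqrt p$. Consequently
$$\sum_{i<j}H(Y_i\mid\mathcal F_{t_j})\le2m\sum_{l\ge1}K^{-l/2}\le4m/\sqrt K.$$
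Choose $K$ so that this is at most $c_0m/2$. Then
$$H(Y_j\mid\mathcal F_{t_j},Y_1,\dots,Y_{j-1})\ge c_0m/2.$$

Under this conditioning, the learner's mistake indicators in phase $j$ determine $Y_j$. Pad these indicators with zeros to length $m$, and let $e_j$ be their expected sum. Subadditivity of entropy and Cauchy–Schwarz give $c_0m/2\le2\sqrt{me_j}$. Thus $e_j\ge c_0^2m/16$.

Summing over the phases and using Lemma 4.2, we obtain
$$\operatorname{Ldim}(\mathcal C_{\mathcal N})\ge\max\left\{m,\ \frac{c_0^2m}{16}\left\lfloor\frac{2\log(N/m)}{3\log K}\right\rfloor\right\}.$$
Since $r/2\le m\le r$, this proves (i). □

### 4.3. A large set of regular parameters

To obtain the leading constant, we need queries that divide the remaining possibilities almost equally along every branch. We first find many functions whose level sets near zero have almost the same low-degree moments.

Fix a sequence of networks with $\kappa=\log r/\log N\to0$. Then $N,r\to\infty$ and $r=N^{o(1)}$. From now on, use Section 2.3 with $B=D$, and write $f_\theta(x)=\langle\theta,\varphi(x)\rangle$ for $\theta\in\mathbb R^r$.

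Fix $0<\beta<1/10$. Constants may depend on $\beta$ and on fixed test functions, but not on the network. Put
$$t_{\max}=N^{-\beta},\qquad t_{\min}=N^{-1+\beta},\qquad \mathcal T=\{2^{-j/2}t_{\max}:j=0,1,\dots\}.$$

Let $L^{(q)}$ be the span of the products of $q$ functions in $L$. These spaces increase with $q$, since $1\in L$. The functions in $L^{(q)}$ have spectrum in a common set of at most $r^q$ frequencies.

Let $\omega(s)=\frac2\pi(1+s^2)^{-2}$, which has integral $1$. Choose a countable dense subset $\Psi_0$ of the real Schwartz space whose members have compactly supported Fourier transforms. Let $\Psi$ consist of $\omega$, $\omega^2$, and the derivatives of all orders of the members of $\Psi_0$. Write
$$\psi_t(y)=t^{-1}\psi(y/t),\qquad w_\theta(x)=\omega_{t_{\max}}(f_\theta(x)).$$

**Lemma 4.6.** *For large $N$, there are Borel sets $\mathcal G\subseteq\{\theta:|\theta|\le r\}$ of volume at least $r^{-5r}$ with the following properties, uniformly for $\theta\in\mathcal G$.*

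(a) $\operatorname{sign}f_\theta\in\mathcal C_{\mathcal N}$.

(b) $\|T(w_\theta)-(2\pi)^{-1/2}I\|_F^2=o(r)$.

(c) *For each fixed $\psi\in\Psi$ and $q$, once $N$ is large enough,*
$$\left|\frac1N\sum_xR(x)\Bigl(\psi_t(f_\theta(x))-w_\theta(x)\int\psi\Bigr)\right|\le N^{-\beta/4}\|R\|_\infty$$
*for all $R\in L^{(q)}$ and all $t\in\mathcal T$ with $t\ge t_{\min}$.*

**Proof.** Let $f=f_\theta$ be the Gaussian field of
$$\nu=(1-r^{-10})\eta_V+r^{-10}u,$$
and put $\rho=\hat\nu$. Thus $f=\sum_ih_i(x_i)+r^{-5}f_Z$, where each $h_i$ sums to zero and $Z$ is an independent standard normal vector in $\mathbb R^r$. The density of $\theta$ is at most $(2\pi)^{-r/2}r^{5r}$, and $\mathbb E|\theta|^2=r$. It therefore suffices to prove (a)–(c) with probability $1-o(1)$.

(a) Each $h_i(0)$ is normal with variance $(1-r^{-10})\log d_i/\log N\ge1/r$. With probability $1-o(1)$, we have $|Z|\le r$ and $|h_i(0)|\ge r^{-2}$ for all $i$. Each $h_i$ then has a value at least $r^{-3}$ and a value at most $-r^{-3}$.

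Distribute the Fourier terms of $r^{-5}f_Z$ among the scopes according to their supports. The absolute values of the coefficients sum to at most $r^{-5}|Z|\le r^{-4}$. Hence Lemma 4.1 applies to either kind of network.

For (b) and (c), we need a bound on joint densities. If $z_i\ne0$, the $d_i$ characters with support contained in $\{i\}$ sum to zero at $z$. Thus $|\hat u(z)|\le1-1/r$ and $1-|\rho(z)|\ge r^{-11}$. It follows that, for $z\ne0$,
$$\text{the density of }(f(0),f(z))\text{ is }Cr^{11}\text{-Lipschitz}.\tag{5}$$

(b) Orthogonality of characters gives
$$\sum_z\mu(z)\rho(z)^2=\mathbb P(a+b+b'\in D),$$
where $a\sim u$ and $b,b'\sim\nu$ are independent. With an error of at most $2r^{-10}$, we may take $b,b'\sim\eta_V$. Let $i,i'$ be their nonzero coordinates. Then $\mathbb P(i=i')\le\kappa$.

If $i\ne i'$, then $i$ belongs to the support of $a$ or of $a'=a+b+b'$. Any fixed member of $D$ has $i$ in its support with probability at most $\kappa$. Moreover, $a\mapsto a'$ is injective for fixed $b,b'$. Therefore
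$$\sum_z\mu(z)\rho(z)^2\le3\kappa+2r^{-10}=o(1).\tag{6}$$

By (4) and Lemma 4.3(a), at most $N^{1/4}$ points satisfy $\rho>1-1/50$. Thus at most $2N^{1/4}$ satisfy $|\rho|>1-1/200$. Their contribution to $\sum_z\mu(z)\mathbb E[w_\theta(0)w_\theta(z)]$ is at most $CrN^{-3/4}/t_{\max}=o(1)$. At every other point, (5) gives
$$\mathbb E[w_\theta(0)w_\theta(z)]=\frac1{2\pi\sqrt{1-\rho(z)^2}}+O(r^{11}t_{\max})=\frac1{2\pi}+O(\rho(z)^2)+o(1).$$
Also $\mathbb Ew_\theta(0)=(2\pi)^{-1/2}+o(1)$. By (2) and (6), the squared norm in (b) has expectation $o(r)$. Markov's inequality proves (b).

(c) Put $\Delta=\psi_t-(\int\psi)\,\omega_{t_{\max}}$. Then
$$\int\Delta=0,\qquad\int|\Delta|\le C,\qquad\int|y\Delta(y)|\,dy\le Ct_{\max},\qquad\int\Delta^2\le C/t_{\min}.$$
By (5), $|\mathbb E[\Delta(f(0))\Delta(f(z))]|\le Cr^{11}t_{\max}$ for $z\ne0$. At $z=0$ the bound is $C/t_{\min}$. Each normalized Fourier coefficient of $\Delta\circ f$ therefore has second moment at most
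$$Cr^{11}t_{\max}+\frac C{Nt_{\min}}=N^{-\beta+o(1)}.$$

Sum over the at most $r^q$ relevant frequencies and the $O(\log N)$ scales. With probability $1-o(1)$, the sum of the squared moduli is at most $N^{-\beta/2}$. Cauchy–Schwarz then gives (c) for all $R$ and $t$ simultaneously.

Finally, enumerate the pairs $(\psi,q)$. Impose this condition for an initial segment whose length tends to infinity slowly enough that the total failure probability remains $o(1)$. □

### 4.4. Bisecting sets of regular parameters

A *window of scale* $t\in\mathcal T$ is a function
$$g(\theta)=a\,\mathbf 1_E(\theta)\exp\bigl(-|\theta-y|^2/(2t^2)\bigr),$$
where $0<a\le1$, $y\in\mathbb R^r$, and $E$ is convex with positive volume. For a Borel set $S\subseteq\mathcal G$, define
$$\Gamma(S,g)=\frac{\int_Sg}{(\int g)^\beta\,t^{\beta r}},\qquad\Phi(S)=\sup_g\Gamma(S,g),$$
where the supremum is over windows of all scales in $\mathcal T$. Since $\int g\le(2\pi t^2)^{r/2}$,
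$$\Gamma(S,g)\le(3t^{1-2\beta})^r.\tag{7}$$

Maximizing mass divided by a small power of size is a familiar way to obtain non-concentration, as in Wolff's two-ends reduction [17]. We combine it with Lemma 4.6(c) to find a nearly balanced query.

**Lemma 4.7.** *For large $N$, every Borel set $S\subseteq\mathcal G$ with $\Phi(S)\ge(4t_{\min}^{1-2\beta})^r$ admits a point $x\in\mathcal X$ such that both sets*
$$S_\pm=\{\theta\in S:\operatorname{sign}f_\theta(x)=\pm1\}$$
*satisfy $\Phi(S_\pm)\ge(\frac12-2\beta)\Phi(S)$.*

**Proof.** Suppose the statement fails for infinitely many networks, and choose a counterexample $S$ for each. Choose a window $g$, of scale $t$, with $\Gamma(S,g)\ge(1-\beta)\Phi(S)$. By (7), $t\ge t_{\min}$.

Let $\gamma$ and $\gamma_S$ be the probability measures with densities proportional to $g$ and $g\mathbf 1_S$. Since $\Gamma(S_\pm,g)=\gamma_S(S_\pm)\Gamma(S,g)$, it suffices to find points $x$ with $\gamma_S(S_+)\to1/2$ along a subsequence. Let $\bar\theta$ and $\Sigma$ be the mean and covariance matrix of $\gamma$. In this proof, $\mathbb E$ denotes expectation under $\gamma_S$.

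*Step 1: consequences of near-maximality.* Comparing $g$ with $g\mathbf 1_{E'}$ gives
$$\gamma_S(E')\le2\gamma(E')^\beta\quad\text{for every convex set }E'.\tag{8}$$
Apply this to half-spaces and use the third bound in (3). For each unit vector $e$ and fixed $j\ge1$, we obtain
$$\mathbb E|\langle\theta-\bar\theta,e\rangle|^j\le C_j(e^{\mathsf T}\Sigma e)^{j/2}.$$
Since $\Sigma\preceq t^2I$, it follows that
$$\mathbb E|\theta-\bar\theta|^2\le C\operatorname{tr}\Sigma,\qquad\mathbb E(|\theta-\bar\theta|/t)^j\le C_jr^j.\tag{9}$$

The function $g'=g\exp(-|\theta-\bar\theta|^2/(2t^2))$ is a window of scale $t/\sqrt2$, and $\int g'\le\int g$. Jensen's inequality and (9) give
$$\frac1{1-\beta}\ge\frac{\Gamma(S,g')}{\Gamma(S,g)}\ge2^{\beta r/2}\exp(-C\operatorname{tr}\Sigma/t^2).$$
Hence, for large $N$,
$$\operatorname{tr}\Sigma\ge c\,rt^2.\tag{10}$$

*Step 2: the offset and shape of a query.* Define
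$$s(x)=f_{\bar\theta}(x)/t,\qquad U_x(\theta)=f_{\theta-\bar\theta}(x)/t,\qquad v(x)=\varphi(x)^{\mathsf T}\Sigma\varphi(x)/t^2.$$
Thus $f_\theta(x)/t=s(x)+U_x$. Let $\lambda_x$ be the law of $U_x$ under $\gamma_S$. We call $s(x)$ the offset and $(v(x),\lambda_x)$ the shape.

By (3) and (8), every shape belongs to the set $\mathcal K$ of pairs $(v,\lambda)$, with $v\in[0,1]$ and $\lambda$ a probability law, such that
$$\lambda(\{|U|>y\})\le4e^{-\beta y^2/2},\qquad v^{\beta/2}\lambda(O)\le2|O|^\beta\tag{11}$$
for all $y\ge0$ and all bounded open intervals $O$.

The set $\mathcal K$ does not depend on the network. With the weak topology on laws, it is compact and metrizable. The tail bound makes every moment continuous on $\mathcal K$, and ensures that the moments determine the law. By Stone–Weierstrass, the polynomials in $v$ and finitely many moments are dense in $C(\mathcal K)$.

The $j$th moment of $\lambda_x$, as a function of $x$, lies in $L^{(j)}$, and $v\in L^{(2)}$. Thus, for each such polynomial $R$, the function $x\mapsto R(v(x),\lambda_x)$ is uniformly bounded and lies in $L^{(q)}$ for a fixed $q$.

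Define a measure on $\mathbb R\times\mathcal K$ by
$$M=\frac1{tN}\sum_x\delta_{(s(x),v(x),\lambda_x)}.$$
We will show that, in the limit, the offset is uniformly distributed and independent of the shape.

*Step 3: mass bounds.* We use the elementary inequality
$$\omega(s+y)\le4(1+y^2)^2\omega(s).\tag{12}$$
Applied in both directions, together with (11), it gives
$$\mathbb E\,\omega(s+U_x)\ge c\,\omega(s),\qquad\mathbb E\,\omega(s+U_x)^2\le C\omega(s)^2.$$

Lemma 4.6(b), (10) and $\|\Sigma/t^2\|_F\le\sqrt r$ give, uniformly for $\theta\in S$,
$$\frac1N\sum_xw_\theta(x)=\frac{\operatorname{tr}T(w_\theta)}r\le1,\qquad
\frac1N\sum_xv(x)w_\theta(x)=\frac{\operatorname{tr}(\Sigma T(w_\theta))}{rt^2}\ge c.$$
Apply Lemma 4.6(c) with $(\psi,R)=(\omega,1)$ and $(\omega^2,v)$, and average over $\gamma_S$. For large $N$ we obtain
$$\int\omega(s)\,dM\le C,\qquad\int v\,\omega(s)^2\,dM\ge c.\tag{13}$$

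*Step 4: translation invariance.* Fix $\psi\in\Psi_0$ and a polynomial $R$ as in Step 2. We claim that
$$\int R(v,\lambda)\psi'(s)\,dM\longrightarrow0.\tag{14}$$

The Fourier transform of $\psi$ is smooth and compactly supported. Four integrations by parts therefore give $|\psi^{(j)}|\le C^{j+1}\omega$ for all $j$, with $C$ independent of $j$. Taylor's formula and (12) yield
$$\left|\psi'(s)-\sum_{j<k}\frac{(-U)^j}{j!}\psi^{(j+1)}(s+U)\right|\le\frac{4C^{k+2}|U|^k(1+U^2)^2}{k!}\,\omega(s).$$
Take $s=s(x)$ and $U=U_x$. By (11), $\mathbb E|U_x|^k\le(C\sqrt k)^k$. The expectation of the right side is thus at most $\varepsilon_k\omega(s(x))$, where $\varepsilon_k\to0$ independently of $x$ and of the network.

For fixed $j$ and $\theta\in S$, the function $x\mapsto R(v(x),\lambda_x)U_x(\theta)^j$ lies in $L^{(q+j)}$. It is bounded by $C(|\theta-\bar\theta|/t)^j$. Since $\int\psi^{(j+1)}=0$, Lemma 4.6(c) and (9) imply
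$$\mathbb E\left|\frac1{tN}\sum_xR(v(x),\lambda_x)\,U_x^j\,\psi^{(j+1)}(f_\theta(x)/t)\right|\le C_jr^jN^{-\beta/4}=o(1).$$
By (13), the absolute value of the integral in (14) has upper limit at most $C\varepsilon_k$. Letting $k\to\infty$ proves the claim.

*Step 5: passage to the limit.* By (13), a subsequence of the finite measures $\omega(s)M$ converges vaguely. Write the limit as $\omega(s)M_\infty$. Integrals then converge for all continuous functions that are $o(\omega(s))$ as $|s|\to\infty$, uniformly on $\mathcal K$.

By (14) and density,
$$\int R(v,\lambda)\psi'(s)\,dM_\infty=0$$
for every $R\in C(\mathcal K)$ and every Schwartz function $\psi$. A distribution on $\mathbb R$ with zero derivative is constant. Hence $M_\infty=ds\otimes\Lambda$ for a finite measure $\Lambda$ on $\mathcal K$.

The second bound in (13) gives $\int v\,d\Lambda>0$. Choose $(v,\lambda)$ in the support of $\Lambda$ with $v>0$. By (11), $\lambda$ has no atoms, so there is an $s$ with $\lambda([-s,\infty))=1/2$.

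The point $(s,v,\lambda)$ lies in the support of $M_\infty$. We can therefore choose a point $x$ in each network of the subsequence so that $(s(x),v(x),\lambda_x)\to(s,v,\lambda)$. For these points,
$$\gamma_S(S_+)=\lambda_x([-s(x),\infty))\longrightarrow\tfrac12,$$
which is the required contradiction. □

**Proof of Theorem 3.1(ii).** Average over centers in the ball of radius $r+1$. Some ball of radius $t_{\max}$ meets $\mathcal G$ in volume at least $(t_{\max}/(r+1))^rr^{-5r}$.

Take the window of scale $t_{\max}$ with the same center, $a=1$ and $E=\mathbb R^r$. It is at least $e^{-1/2}$ on that ball, and the denominator in $\Gamma$ is at most $1$ for large $N$. Hence
$$\Phi(\mathcal G)\ge N^{-(\beta+o(1))r}.$$
The threshold in Lemma 4.7 is eventually at most $N^{-(1-3\beta)r}$.

Starting from $\mathcal G$, apply Lemma 4.7 repeatedly to both parts. This builds a complete binary tree of depth at least
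$$\frac{(1-4\beta-o(1))\,r\log N}{-\log(\frac12-2\beta)}.$$
The set at each leaf has $\Phi>0$ and is therefore nonempty. By Lemma 4.6(a), any of its elements gives a concept consistent with the path to that leaf. The tree is thus shattered. Letting $\beta\to0$ completes the proof. □

## 5. Application of Littlestone dimension in online classification

The same bounds determine the performance of randomized learners. The following relation is known; see [5,6]. We include the short argument.

**Proposition 5.1.** *For a finite class $\mathcal C$, the optimal worst-case expected number of mistakes of a randomized learner lies between $\frac12\operatorname{Ldim}(\mathcal C)$ and $\frac12\log_2|\mathcal C|$.*

**Proof.** On a uniformly random branch of a shattered tree, each prediction is wrong with probability $1/2$.

For the upper bound, let $p_\pm$ be the proportions of the consistent concepts giving the two labels. Since $p_+p_-\le1/4$, the learner can predict each label $b$ with probability at least $\max\{0,1+\frac12\log_2p_b\}$. If the true label is $b$, the probability of a mistake is at most $-\frac12\log_2p_b$. These bounds telescope. □

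By Theorem 3.1, the randomized optimum is $\Theta(r\log(eN/r))$ for every network. It is $(\frac12+o(1))\,r\log_2N$ when $\log r=o(\log N)$.

**Example 5.1.** Consider $n$ predictors with $k$ levels each. Naive Bayes corresponds to the graph without edges on the predictors, and tree augmented naive Bayes to a fixed spanning tree. As $n\to\infty$, uniformly in $k\ge2$, we obtain the following values.

| Classifier | $r$ | Optimal deterministic mistake bound |
|---|---|---|
| Naive Bayes | $1+n(k-1)$ | $(1+o(1))\,n^2(k-1)\log_2k$ |
| Tree augmented naive Bayes | $1+n(k-1)+(n-1)(k-1)^2$ | $(1+o(1))\,n^2k(k-1)\log_2k$ |

Asymptotically, adding the tree multiplies the optimal number of mistakes by $k$, and randomization halves both values.

## 6. Discussion

The dimension of the toric ideal and the size of the state space determine the Littlestone dimension of every discrete Markov network or Bayesian network up to an absolute factor. When $\log r=o(\log N)$, they determine it asymptotically. In that range, Theorem 3.1 also gives $|\mathcal C_{\mathcal N}|=N^{(1+o(1))r}$ for arbitrary Bayesian networks. The normalization of the conditional distributions reduces the number of free parameters, but it affects neither leading term.

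Two questions remain open. First, is $\operatorname{Ldim}(\mathcal C_{\mathcal N})\sim r\log_2(N/r)$ under the sole assumption $N/r\to\infty$? Lemma 4.6(c) needs $N$ to exceed every fixed power of $r$, so for $N\le r^{O(1)}$ we obtain only the order of magnitude. Second, how large is the lower-order term? The compactness argument in Lemma 4.7 gives no explicit rate, even for linear threshold functions.

## References

[1] M. Anthony, Logarithmic asymptotics for polynomial threshold functions, arXiv:2610.34378, 2026.

[2] P. Baldi, R. Vershynin, Polynomial threshold functions, hyperplane arrangements, and random tensors, SIAM J. Math. Data Sci. 1 (2019) 699–729.

[3] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366–389.

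[4] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013) 532–569.

[5] Y. Filmus, S. Hanneke, I. Mehalel, S. Moran, Optimal prediction using expert advice and randomized Littlestone dimension, in: Proceedings of the 36th Conference on Learning Theory, 2023.

[6] A.R. Karlin, Y. Peres, Game Theory, Alive, American Mathematical Society, 2017.

[7] B. Li, Y. Yang, Complexity of concept classes induced by discrete Markov networks and Bayesian networks, Pattern Recognit. 82 (2018) 31–37.

[8] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Mach. Learn. 2 (1988) 285–318.

[9] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Struct. Algorithms 30 (2007) 307–358.

[10] W. Maass, G. Turán, How fast can a threshold gate learn?, in: Computational Learning Theory and Natural Learning Systems, vol. I, MIT Press, 1994, pp. 381–414.

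[11] A. Nakamura, M. Schmitt, N. Schmitt, H.U. Simon, Inner product spaces for Bayesian networks, J. Mach. Learn. Res. 6 (2005) 1383–1403.

[12] S.L. Lauritzen, Graphical Models, Oxford University Press, 1996 (background for Section 2.1).

[13] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145–147.

[14] G. Varando, C. Bielza, P. Larrañaga, Decision boundary for discrete Bayesian network classifiers, J. Mach. Learn. Res. 16 (2015) 2725–2749.

[15] G. Varando, C. Bielza, P. Larrañaga, E. Riccomagno, Markov property in generative classifiers, arXiv:1811.04759, 2018.

[16] Y. Yang, Y. Wu, On the properties of concept classes induced by multivalued Bayesian networks, Inf. Sci. 184 (2012) 155–165.

[17] T. Wolff, An improved bound for Kakeya type maximal functions, Rev. Mat. Iberoam. 11 (1995) 651–674.

[18] Yu.A. Zuev, Asymptotics of the logarithm of the number of threshold functions of the algebra of logic, Soviet Math. Dokl. 39 (1989) 512–513.
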